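\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pop}{\alpha_{\mathrm{pop}}}
\newcommand{\ind}{\alpha_{\mathrm{ind}}}

\title{Identifying Beliefs without Identifying Respondents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst asks Bayesian agents for their beliefs conditional on each event in a family, and receives one anonymous list of answers per event. We determine what the lists reveal when answers are imprecise and some are missing. For any family of events, any reporting technology and any two distributions of priors, one explicit quantity decides whether the lists tell the two distributions apart. With Gaussian errors in log-beliefs and a smooth density of priors, the lists are worth $N$ directly observed priors in the minimax sense, where $N$ is given by a max--min formula over subfamilies of events and their partitions. For every nonseparable family of proper events, there is a range of precisions in which the distribution of priors is identified, although only a vanishing fraction of the respondents can be reassembled from their answers.

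(JEL: C14, C83, D83)
\end{abstract}

\section{Introduction}

Surveys of expectations are run to learn how beliefs are distributed in a population \cite{manski}. The beliefs of a particular respondent are rarely of interest, and there may be good reasons to keep her answers from being joined together. It is therefore useful to know how much of the distribution survives when answers to different questions cannot be linked.

Chambers, Masatlioglu and Mu\~niz-Langle \cite{cmm}, henceforth CMM, pose this problem for Bayesian agents. Each of $n$ agents reports a posterior for each event in a family $\Sigma$, and the analyst receives one unordered list per event. CMM prove that the distribution of priors is generically identified exactly when the graph that $\Sigma$ induces on the states is nonseparable. The reason is that one agent's odds multiply to one around every cycle, while odds taken from different agents generically do not.

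That argument needs exact answers. It also undoes the anonymity, since it recovers the distribution by putting every respondent's answers back together. Two questions remain. How much do anonymous lists reveal when precision is finite? And can they reveal the population without revealing its members? We answer both questions for every family of events. In our survey the number of agents is Poisson with mean $n$, and each agent answers each question with probability $\rho<1$.

Our first result holds for arbitrary populations and arbitrary reporting errors. Pick one answer from each list in some subfamily. The resulting tuple may come from one agent or from several. We measure how much two populations differ in the tuples that come from one agent, relative to the frequency of all tuples, and add over subfamilies. The sum $I$ governs identification: the populations can be told apart if and only if $I\to\infty$, and their data become indistinguishable if and only if $I\to0$.

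Our second result evaluates this criterion when priors have a density and log-beliefs are reported with Gaussian errors of size $\varepsilon$. The survey has the effective sample size
\[
N=\max_{S}\ \min_{P}\ \rho^{|S|}\,n^{2-|P|}\,\varepsilon^{-\nu(P)}.
\]
Here $S$ ranges over the subfamilies of $\Sigma$ that connect the states, $P$ ranges over the partitions of $S$, and $\nu(P)$ counts the independent restrictions that Bayes' rule places across the blocks of $P$. If $N\to\infty$, every continuous, compactly supported density is identified. Otherwise none is. For sufficiently smooth densities, the minimax risk has the same order as if the analyst had observed $N$ priors directly.

Our third result compares populations with individuals. Write $\varepsilon=n^{-\alpha}$. The population is identified when, for some $S$, the exponent $\alpha$ exceeds every ratio $(|P|-2)/\nu(P)$. The threshold for reassembling respondents has $|P|-1$ in place of $|P|-2$. Every nonseparable design therefore has a range of precisions in which the first task is possible and the second is not. Designs with the same graph can have very different ranges.

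The main difficulty lies in proving that the data reveal no more than this. The likelihood is a sum over all ways of grouping answers into agents. The usual method compares it with the likelihood of independent lists. That comparison fails here, because some lists may be visibly dependent, or even linkable, under two populations that are nonetheless indistinguishable from each other. We use a different fact: adding one agent to the data has the same effect as adding several agents who share out her answers. Section~\ref{sec:conclusion} discusses related work.

\section{The model}

Let $X$ be a finite set of states with $|X|\ge3$, and let $\Delta_{++}(X)$ be the set of full-support priors. Let $\Sigma$ be a family of $m$ events, each with at least two states. A subfamily $S\subseteq\Sigma$ induces a graph on $X$, in which two states are joined if some event of $S$ contains both. We call $S$ \emph{spanning} if this graph is connected, and we assume that $\Sigma$ is spanning. A connected graph is \emph{nonseparable} if it stays connected after any one vertex is deleted. Its \emph{nonseparable components} are its maximal nonseparable subgraphs, which may be single edges.

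A \emph{population} is a Borel probability $\pi$ on $\Delta_{++}(X)$. An agent with prior $p$ has, for each $E\in\Sigma$, a report $y_E$ in a standard Borel space $\Y_E$. The law of $(y_E)_{E\in\Sigma}$ given $p$ is the \emph{reporting technology}. For instance, $y_E$ may be the posterior $p(\cdot|E)$, or a rounded or noisy version of it. Write $\mu_S$ for the law of $y_S=(y_E)_{E\in S}$ on $\Y_S=\prod_{E\in S}\Y_E$ when $p$ is drawn from $\pi$.

In a \emph{survey}, a Poisson number of agents, with mean $n\ge1$, draw priors and reports independently. Each agent answers each question with probability $\rho$, independently of everything else. The \emph{data} $D$ consist of one multiset of answers for each $E\in\Sigma$. Their law is $\PP_\pi$. The analyst knows $n$, $\rho$ and the technology.

\medskip
\noindent\textbf{Assumption:} $0<\rho\le\rho_0$ for a fixed $\rho_0<1$.
\medskip

We compare two populations through the Hellinger affinity
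\[
\A(\pi,\pi')=\int\sqrt{d\PP_\pi\,d\PP_{\pi'}}.
\]
The smallest sum of the two error probabilities of a test lies between $\A^2/2$ and $\A$. Thus $\A\to0$ means that the data tell $\pi$ from $\pi'$. At the other extreme, $\A\to1$ means that the two laws merge in total variation.

An \emph{$S$-tuple} consists of one answer from each list in $S$. It is \emph{genuine} if all its answers come from one agent. Write $P\vdash S$ if $P$ is a partition of $S$. For a family $\sigma=(\sigma_B)$ of signed measures on the spaces $\Y_B$, put
\[
M[\sigma]_S=\sum_{P\vdash S}\ \bigotimes_{B\in P}\sigma_B,\qquad M[\sigma]_\varnothing=1.
\]
The expected numbers of genuine $S$-tuples and of all $S$-tuples in a region are then given by the measures
\[
\Lambda_S=n\rho^{|S|}\mu_S\qquad\text{and}\qquad M_S=M[\Lambda]_S.
\]
Expanding the products gives two facts that we use repeatedly:
\begin{align}
\bigotimes_{B\in P}M_B&\le M_S\quad\text{for all }P\vdash S,\label{eq:super}\\
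\sum_{U\subseteq S}M[\sigma]_U\otimes M[\tau]_{S\setminus U}&=M[\sigma+\tau]_S.\label{eq:exp}
\end{align}
If $h$ is a function on $\Y_S$ and $\sigma$ is a measure on some of its coordinates, then $\sigma h$ is the function obtained by integrating those coordinates out. For a signed measure $\sigma\ll M$, put $\|\sigma\|_M^2=\int(d\sigma/dM)^2\,dM$.

The answers given by one agent form a \emph{record}, an element of $\R=\bigsqcup_{\varnothing\ne T\subseteq\Sigma}\Y_T$. The records form a Poisson process whose intensity $\lambda$ equals $(1-\rho)^{m-|T|}\Lambda_T$ on $\Y_T$. For a signed measure $\sigma$ on $\R$, let $\sigma^\uparrow_S$ be the sum over $T\supseteq S$ of the $\Y_S$-marginals of $\sigma|_{\Y_T}$. In particular, $\lambda^\uparrow_S=\Lambda_S$.

For any finite measure $\kappa$ on $\R$, let $D_\kappa$ be the data produced by a Poisson process $\eta$ of records with intensity $\kappa$. Let $D+y$ be the data $D$ with the answers in $y$ added, and put $\nabla_y\phi(D)=\phi(D+y)-\phi(D)$. The following facts about Poisson processes can be found in \cite[Chapters 4, 12, 18 and 19]{lp}.

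\begin{proposition}\label{prop:poisson}
Let $\phi$ and $w$ be bounded measurable functions, and let $\kappa,\kappa'$ be finite measures on $\R$.
\begin{enumerate}
\item (Fock space identity and Poincar\'e inequality.)
\[
\Var\phi(D_\kappa)=\sum_{k\ge1}\frac1{k!}\int\bigl(\EE\nabla_{y^1}\cdots\nabla_{y^k}\phi(D_\kappa)\bigr)^2d\kappa^k\le\int\EE\bigl(\nabla_y\phi(D_\kappa)\bigr)^2d\kappa.
\]
\item (Mecke and perturbation formulas.)
\begin{align*}
\EE\Bigl[\phi(D_\kappa)\sum_{y\in\eta}w(y)\Bigr]&=\int\EE\phi(D_\kappa+y)\,w(y)\,d\kappa,\\
\frac{d}{dt}\EE\phi(D_{\kappa+t\kappa'})&=\int\EE\nabla_y\phi(D_{\kappa+t\kappa'})\,d\kappa'.
\end{align*}
\item (Chaos expansion.) The sum of $w(y^1,\dots,y^k)$ over $k$-tuples of distinct points of $\eta$ equals $\int w\,d\kappa^k+\sum_{\varnothing\ne J\subseteq\{1,\dots,k\}}\mathcal I_J(w_J)$. Here $w_J$ is $w$ with the coordinates outside $J$ integrated against $\kappa$. The Wiener--It\^o integral $\mathcal I_J$ is linear, has mean zero, and satisfies $\EE|\mathcal I_J(v)|^2\le|J|!\int|v|^2d\kappa^{|J|}$.
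\end{enumerate}
\end{proposition}

\section{Identification on $\Delta(\Delta_{++}(X))$}

Fix two populations $\pi$ and $\pi'$. Primes refer to $\pi'$, and bars refer to the mixture $(\pi+\pi')/2$. Define
\[
\delta_S=\Lambda'_S-\Lambda_S,\qquad I_S=\|\delta_S\|^2_{\bar M_S},\qquad I=\sum_{\varnothing\ne S\subseteq\Sigma}I_S.
\]
The density $g_S=d\delta_S/d\bar M_S$ exists and is bounded by $2$, because $|\delta_S|\le2\bar\Lambda_S\le2\bar M_S$. When the report spaces are finite,
\begin{equation}\label{eq:finite}
I_S=\rho^{|S|}\sum_{y\in\Y_S}\frac{n^2\bigl(\mu'_S(y)-\mu_S(y)\bigr)^2}{\sum_{P\vdash S}n^{|P|}\prod_{B\in P}\bar\mu_B(y_B)}.
\end{equation}

\begin{example}\label{ex:census}
Let $X=\{1,2,3\}$ and $\Sigma=\{\{1,3\},\{2,3\}\}$, with exact reports. Let $\pi$ be uniform on the priors proportional to $(1,1,1)$ and $(2,2,1)$. Let $\pi'$ be uniform on those proportional to $(1,2,1)$ and $(2,1,1)$. Each list has the same law under both populations, and \eqref{eq:finite} gives $I=4\rho^2n/(n+1)$. By the next theorem, no population size makes the errors of a test vanish.

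The example also shows that the theorem needs our assumption on $\rho$. If $\rho=1$, then under $\pi$ the two lists contain equally many reports of even odds. Under $\pi'$ the probability of such a tie tends to zero.
\end{example}

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $m$ and $\rho_0$, such that for every $n$, every $\rho\le\rho_0$, every reporting technology and all populations $\pi,\pi'$,
\[
e^{-CI}\le\A(\pi,\pi')\le(1+I)^{-c}.
\]
\end{theorem}

We note three consequences.
\begin{itemize}
\item Along any sequence of surveys, $\A\to0$ if and only if $I\to\infty$, and $\A\to1$ if and only if $I\to0$. The populations and the technology may vary along the sequence.
\item Affinities multiply over independent samples. The number of independent surveys needed to tell $\pi$ from $\pi'$ is therefore of order $\max\{1,1/I\}$.
\item Fix $\rho$, and fix two populations that produce finitely many distinct reports. If $j$ is the least size of an $S$ with $\mu_S\ne\mu'_S$, then \eqref{eq:finite} gives $I\asymp n^{2-j}$. Large populations with finitely many types can thus be told apart only when they differ on a single list. This is the comparison that CMM use to define identification. Populations with a density behave differently, as Section~\ref{sec:density} shows.
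\end{itemize}

We need two lemmas. The first describes statistics that are sums over tuples. The second bounds the response of an arbitrary statistic to a change in the population. In this section, $c$ and $C$ are positive constants that depend only on $m$ and $\rho_0$ and may change from line to line.

For a bounded function $h$ on $\Y_S$, let $D_S(h)$ be its sum over all $S$-tuples in the data. For $S=\varnothing$, put $D_\varnothing(h)=h$.

\begin{lemma}\label{lem:tuples}
In a survey of $\pi$,
\[
D_S(h)=\sum_{U\subseteq S}W_U(M_{S\setminus U}h),
\]
where the $W_U$ are random linear functionals, $W_\varnothing$ is the identity, and for $U\ne\varnothing$ we have $\EE W_U(v)=0$ and $\EE|W_U(v)|^2\le C\int|v|^2dM_U$.
\end{lemma}

\begin{proof}
Classify tuples by the partition $P$ that records which answers have the same author. The contribution of $P$ is a sum over $|P|$ distinct records, one for each block. Expand it by Proposition~\ref{prop:poisson}(3). A term is indexed by the collection $Q\subseteq P$ of blocks that are not integrated out. Let $U$ be their union. Every other block $B$ is integrated against $\lambda_B^\uparrow=\Lambda_B$. For fixed $Q$, those blocks range over all partitions of $S\setminus U$, which produces $M_{S\setminus U}h$. Define $W_U(v)$ as the sum over $Q\vdash U$ of the corresponding Wiener--It\^o integrals of $v$. The term for $Q$ has second moment at most $|Q|!\int|v|^2\,d\bigotimes_{B\in Q}\Lambda_B$.
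\end{proof}

Call a measurable set $G\subseteq\R$ \emph{hereditary} if it contains every nonempty subrecord of each of its members. Write $G_S=G\cap\Y_S$.

\begin{lemma}\label{lem:split}
Let $G$ be hereditary, and let $\kappa$ be a finite measure with $\kappa\ge\lambda/2$ on $G$. For a bounded real function $\phi$ of the data, put $\phi_S(y)=\EE\bigl(\prod_{E\in S}\nabla_{y_E}\bigr)\phi(D_\kappa)$. Then, for every finite signed measure $\sigma$ on $\R$,
\begin{equation}\label{eq:response}
\int\EE\nabla_y\phi(D_\kappa)\,d\sigma=\sum_{S\ne\varnothing}\int\phi_S\,d\sigma_S^\uparrow.
\end{equation}
Moreover, for every nonempty $S$,
\begin{equation}\label{eq:split}
\int_{G_S}\phi_S^2\,dM_S\le C\Var\phi(D_\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Because the data are anonymous, adding a record is the same as adding its answers one at a time. Hence $1+\nabla_{y_T}=\prod_{E\in T}(1+\nabla_{y_E})$, and expanding the product gives \eqref{eq:response}.

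Inclusion--exclusion turns the same identity into
\[
\prod_{E\in B}\nabla_{y_E}=\sum_{\varnothing\ne B'\subseteq B}(-1)^{|B|-|B'|}\nabla_{y_{B'}}.
\]
Fix $P=\{B_1,\dots,B_k\}\vdash S$ and apply this to each block. Then $\phi_S(y)$ is a signed sum of at most $2^m$ terms
\[
\EE\nabla_{y_{B'_1}}\cdots\nabla_{y_{B'_k}}\phi(D_\kappa),\qquad\varnothing\ne B'_j\subseteq B_j.
\]
If $y\in G_S$, every $y_{B'_j}$ lies in $G$. The $\Y_{B'_j}$-marginal of $\Lambda_{B_j}$ is at most $\Lambda_{B'_j}$, which on $G$ is at most $2(1-\rho)^{-m}\kappa$. So the integral of the square of each term over $G_S$, against $\bigotimes_j\Lambda_{B_j}$, is at most
\[
C\int\bigl(\EE\nabla_{y^1}\cdots\nabla_{y^k}\phi(D_\kappa)\bigr)^2d\kappa^k\le C\,k!\Var\phi(D_\kappa)
\]
by Proposition~\ref{prop:poisson}(1). Summing over $P$ gives \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\

\medskip
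\noindent\textbf{Part 1: $\A\ge e^{-CI}$.}

Let $b=\sqrt{\rho_0}$. The data can be generated by running a survey with response rate $\rho/b\le b$ and then \emph{thinning}, that is, keeping each answer independently with probability $b$. Since $I_S$ is proportional to $\rho^{|S|}$, the higher rate changes $I$ by a factor of at most $b^{-m}$. In this part, $\lambda,\Lambda,M,\delta,g$ and $I$ refer to the survey before thinning. The laws $\PP_\pi,\PP_{\pi'}$ refer to the data after thinning.

\emph{Step 1: Removing exceptional records.} Fix a small $\theta>0$ depending only on $m$. Let $G$ be the set of records $y$ such that $|g_B(y_B)|\le\theta$ for every nonempty subrecord $y_B$. This set is hereditary. By Chebyshev's inequality,
\begin{equation}\label{eq:bad}
(\lambda+\lambda')(G^c)\le2\sum_B\bar M_B(|g_B|>\theta)\le2I/\theta^2.
\end{equation}
By \eqref{eq:exp}, $M_S=\sum_{U\subseteq S}\bar M_U\otimes M[-\delta/2]_{S\setminus U}$. On $G_B$ we have $|\delta_B|\le\theta\bar M_B$. So by \eqref{eq:super}, the terms with $U\ne S$ total at most $C\theta\bar M_S$ in absolute value on $G_S$. The same holds for $M'_S$. For small $\theta$, therefore,
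\begin{equation}\label{eq:compare}
\bar M_S\le2M_S\quad\text{and}\quad\bar M_S\le2M'_S\quad\text{on }G_S.
\end{equation}
Let $\gamma=\lambda|_G$ and $\gamma'=\lambda'|_G$.

\emph{Step 2: The response of any statistic is small.} The measure
\[
(\gamma'-\gamma)^\uparrow_S=\delta_S-(\lambda'|_{G^c})_S^\uparrow+(\lambda|_{G^c})_S^\uparrow
\]
is concentrated on $G_S$. Each of the last two terms has an $\bar M_S$-density in $[0,2]$ and, by \eqref{eq:bad}, mass at most $CI$. Hence $\|(\gamma'-\gamma)_S^\uparrow\|^2_{\bar M_S}\le CI$. Combine Lemma~\ref{lem:split} for $\kappa=\gamma/2$ with the Cauchy--Schwarz inequality, \eqref{eq:compare} and the Poincar\'e inequality. For every bounded $\phi$ this gives
\begin{equation}\label{eq:key}
\int\EE\nabla_y\phi(D_\kappa)\,d(\gamma'-\gamma)\le C\sqrt I\,\Bigl(\int\EE\bigl(\nabla_y\phi(D_\kappa)\bigr)^2d\gamma\Bigr)^{1/2}.
\end{equation}
The inequality remains true for $\kappa=(\gamma+t\gamma')/2$ with $t\ge0$. To see this, apply it to $\phi(\,\cdot+D_{t\gamma'/2})$ conditionally on an independent $D_{t\gamma'/2}$, and use Jensen's inequality.

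\emph{Step 3: Interpolation.} Let $\phi$ be a function of the data that is bounded above and bounded away from zero. Let $\psi(D)$ be the expectation of $\phi$ at a thinning of $D$. Thinning deletes all answers of a given record with probability at least $(1-b)^m$. Hence $\psi(D+y)\ge(1-b)^m\psi(D)$. For $t\in[0,1]$, put
\[
\ell_t(D)=\log\EE\psi(D+D_{(1-t)\gamma/2}),\qquad a(t)=\EE\,\ell_t(D_{(\gamma+t\gamma')/2}).
\]
Then $\nabla_y\ell_t\ge m\log(1-b)$. By the perturbation formula, $\partial_t\ell_t=-\frac12\int(e^{\nabla_y\ell_t}-1)\,d\gamma$. Applying that formula again,
\[
2a'(t)=\int\EE\nabla_y\ell_t\,d(\gamma'-\gamma)-\int\EE\bigl(e^{\nabla_y\ell_t}-1-\nabla_y\ell_t\bigr)\,d\gamma,
\]
where all functions are evaluated at $D_{(\gamma+t\gamma')/2}$. Put $\mathcal E=\int\EE(\nabla_y\ell_t)^2d\gamma$. The first integral is at most $C\sqrt{I\mathcal E}$ by \eqref{eq:key}. The second is at least $c\mathcal E$, since $e^x-1-x\ge cx^2$ for $x\ge m\log(1-b)$. Maximizing over $\mathcal E$ gives $a'(t)\le CI$.

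\emph{Step 4: Conclusion.} Let $\mathbb Q$ be the law of a thinning of $D_{(\gamma+\gamma')/2}$. Jensen's inequality gives $a(1)\ge\int\log\phi\,d\mathbb Q$ and $a(0)\le\log\EE\psi(D_\gamma)$. With probability $e^{-\lambda(G^c)}$ a survey of $\pi$ has no record outside $G$, so $\EE\psi(D_\gamma)\le e^{\lambda(G^c)}\int\phi\,d\PP_\pi$. With \eqref{eq:bad}, we obtain
\[
\int\log\phi\,d\mathbb Q\le\log\int\phi\,d\PP_\pi+CI.
\]
The law $\mathbb Q$ is symmetric in the two populations. The same inequality therefore holds for $\pi'$ and $1/\phi$. Adding the two gives
\[
\int\phi\,d\PP_\pi\int\phi^{-1}d\PP_{\pi'}\ge e^{-CI}.
\]
Take for $\phi$ the function $\sqrt{d\PP_{\pi'}/d\PP_\pi}\in[0,\infty]$, truncated to $[1/j,j]$. Both integrals are then at most $\A+1/j$. Let $j\to\infty$.

\medskip
\noindent\textbf{Part 2: $\A\le(1+I)^{-c}$.}

\emph{Step 1: A statistic.} We may assume $I>0$. Fix $S$ with $I_S>0$. Put $h=g_S/\sqrt{I_S}$ and
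\[
\phi=\sum_{U\subseteq S}D_U\bigl(M[-\Lambda]_{S\setminus U}h\bigr).
\]
By Lemma~\ref{lem:tuples} and \eqref{eq:exp}, this statistic equals $W_S(h)$ under $\pi$. Under $\pi'$ it equals $\sum_{U\subseteq S}W'_U(M[\delta]_{S\setminus U}h)$. Since $\int h^2d\bar M_S=1$, the Cauchy--Schwarz inequality and \eqref{eq:super} give
\[
\int\Bigl|\Bigl(\bigotimes_{B\in Q}\delta_B\Bigr)h\Bigr|^2d\bar M_U\le\prod_{B\in Q}I_B\qquad\text{for }Q\vdash S\setminus U.
\]
Also $\delta_Sh=\sqrt{I_S}$ and $M_U,M'_U\le2^m\bar M_U$. Let $I_*$ be the largest $I_B$ over proper nonempty $B\subset S$, or $0$ if there is none. Then the means $e,e'$ and standard deviations $\varsigma,\varsigma'$ of $\phi$ under the two populations satisfy
\begin{equation}\label{eq:moments}
e'-e\ge\sqrt{I_S}-C(I_*+I_*^m),\qquad\varsigma+\varsigma'\le C(1+I_*^m).
\end{equation}

\emph{Step 2: From moments to affinity.} Let $v,v'$ be the square roots of the densities of the two data laws. They are unit vectors with $\langle v,v'\rangle=\A$. The vector $(\phi-e)v$ has norm $\varsigma$ and is orthogonal to $v$. Hence $|\langle(\phi-e)v,v'\rangle|\le\varsigma\sqrt{1-\A^2}$. Combining this with the symmetric inequality gives
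\begin{equation}\label{eq:aff}
|e'-e|\,\A\le(\varsigma+\varsigma')\sqrt{1-\A^2}.
\end{equation}

\emph{Step 3: Choosing $S$.} Let $\vartheta(t)=c_1\min\{t,t^{1/(4m)}\}$ with $c_1$ small. Start from an $S$ with $I_S\ge2^{-m}I$. As long as some proper subset $B$ has $I_B>\vartheta(I_S)$, replace $S$ by $B$. After fewer than $m$ steps we reach an $S$ with $I_*\le\vartheta(I_S)$ and $I_S\ge c\min\{I,I^c\}$. For this $S$, \eqref{eq:moments} gives $e'-e\ge\sqrt{I_S}/2$ and $\varsigma+\varsigma'\le C(1+I_S^{1/4})$. By \eqref{eq:aff},
\[
\A^{-2}\ge1+c\min\{I_S,I_S^{1/2}\}\ge1+c\min\{I,I^c\}.
\]
The right side is at least $(1+I)^{c'}$ for a small enough $c'>0$.
\end{proof}

\section{Identification of populations with a density}\label{sec:density}

We now compute what a given family of events is worth. Let $V=\{u\in\mathbb R^X:\sum_xu_x=0\}$, a space of dimension $d=|X|-1$. Identify a prior $p$ with the vector $u\in V$ obtained by centering $\log p$. Let $V_E$ be the subspace of vectors that vanish outside $E$. The centered logarithm of $p(\cdot|E)$ is the orthogonal projection $u_E$ of $u$ on $V_E$.

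From here on a population is a density $f$ on $V$, and the reports are
\[
y_E=u_E+\varepsilon Z_E,\qquad0<\varepsilon\le1,
\]
where the $Z_E$ are independent standard Gaussian vectors in $\Y_E=V_E$.

For $S\subseteq\Sigma$, let $V_S=\sum_{E\in S}V_E$ and $r(S)=\dim V_S$. Thus $r(S)$ is $|X|$ minus the number of connected components of the graph of $S$, and $S$ is spanning exactly when $V_S=V$. For $P\vdash S$, put
\[
\nu(P)=\sum_{B\in P}r(B)-r(S).
\]
If the answers within each block are consistent with some prior, $\nu(P)$ further linear restrictions make them all consistent with a single prior. Define
\[
N_S=\rho^{|S|}\min_{P\vdash S}n^{2-|P|}\varepsilon^{-\nu(P)},\qquad N=\max_{S\text{ spanning}}N_S.
\]
The one-block partition shows that $N\le n$.

\begin{example}
Let $X=\{1,2,3,4\}$ and $\Sigma=\{\{1,2,3\},\{2,3,4\}\}$. Both lists record the odds of state $2$ against state $3$. The two-block partition has $\nu=1$, so $N=\rho^2\min\{n,1/\varepsilon\}$. Intuitively, the shared odds sort the respondents into about $1/\varepsilon$ groups. If $n\varepsilon$ is large, answers cannot be matched within a group. But the sampling fluctuations of the two lists within a group are correlated, so each group supplies about one observation on the joint distribution.
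\end{example}

Let $\mathcal C$ be the set of continuous densities on $V$ with compact support. Along a sequence of surveys $(n,\rho,\varepsilon)$, we say that $f\in\mathcal C$ is \emph{identified} if $\A(f,f')\to0$ for every other $f'\in\mathcal C$.

For an integer $s\ge1$, let $\mathcal F$ be the set of densities that vanish outside the unit ball and whose derivatives of orders $0$ to $s$ are continuous and bounded by $L$. We take $L$ large enough that some $f_0\in\mathcal F$ is positive on the closed ball of radius $1/2$ and satisfies these bounds with $L/2$.

\begin{theorem}\label{thm:rate}\
\begin{enumerate}
\item If $N\to\infty$, every $f\in\mathcal C$ is identified. Otherwise no $f\in\mathcal C$ is identified.
\item If $\varepsilon\le n^{-m/s}$, then
\[
\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \EE\|\tilde f-f\|_2^2\ \asymp\ \min\bigl\{1,\,N^{-2s/(2s+d)}\bigr\}.
\]
The infimum is over all estimators based on the data, and the constants depend only on $\Sigma,s,L$ and $\rho_0$. The lower bound holds for every $\varepsilon\le1$. The upper bound also holds for $\rho=1$.
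\end{enumerate}
\end{theorem}

We comment on the theorem before proving it.
\begin{itemize}
\item The rate in part 2 is the classical rate for estimating a density from $N$ direct observations. If $\varepsilon=n^{-\alpha}$, the condition on $\varepsilon$ only asks that $s\ge m/\alpha$.
\item The dichotomy of CMM is the high-precision limit. Let $k(S)$ be the number of nonseparable components of the graph of a spanning $S$. For $\varepsilon\le n^{-m}$, Lemma~\ref{lem:graph} below gives $N_S=\rho^{|S|}n^{2-k(S)}$. For fixed $\rho$, then, $N\asymp n^{2-k(\Sigma)}$. A nonseparable design is as good as linked data up to a constant, and each further component costs a factor of $n$.
\item At fixed $\varepsilon$ and $\rho$, we have $N\asymp n^{2-t}$, where $t$ is the least size of a spanning subfamily. If $t\ge3$, the effective sample size falls as the population grows.
\end{itemize}

The proof uses two lemmas, and a third translates $\nu$ into graph terms. Constants may now depend on $\Sigma$ and on the stated bounds on $f$. They never depend on $n$, $\rho$ or $\varepsilon$.

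For $\xi\in\Y_S$ and $B\subseteq S$, put $\xi(B)=\sum_{E\in B}\xi_E\in V$. Let $\Xi=\{\xi\in\Y_S:\xi(S)=0\}$, and let $\Pi$ be the orthogonal projection on $\Xi$. The complement $\Xi^\perp=\{(u_E)_{E\in S}:u\in V\}$ is the space of tuples consistent with a prior, and has dimension $r(S)$. Write $\mu_P=\bigotimes_{B\in P}\mu_B$. For an integrable $g$, let $\Lambda_S^g$ be the signed measure defined like $\Lambda_S$ with $g$ in place of $f$. Put $q=md+1$.

\begin{lemma}\label{lem:volume}
Let $S\subseteq\Sigma$ be nonempty.
\begin{enumerate}
\item If $f$ is bounded and has bounded support, then $\int(1+|\Pi y|/\varepsilon)^{-q}d\mu_P\le C\varepsilon^{\nu(P)}$ for every $P\vdash S$.
\item Suppose that $f\ge c_0>0$ at all points within distance $c_0$ of a closed ball $K$. If $g$ is bounded and vanishes outside $K$, then $\|\Lambda^g_S\|^2_{M_S}\le C\|g\|_\infty\|g\|_1N_S$.
\end{enumerate}
\end{lemma}

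\begin{proof}
(1) Under $\mu_P$, the tuple $y$ is noise plus a linear function of independent priors $(u^B)_{B\in P}$. The range of this function has dimension $\sum_Br(B)$. It contains $\Xi^\perp$, as one sees by taking all $u^B$ equal. Its composition with $\Pi$ therefore has rank $\nu(P)$. Given the noise, $\Pi y$ has a density bounded by $C$ on an affine subspace of dimension $\nu(P)<q$. Integrating over that subspace gives the claim.

(2) Let $\varphi_B(y|u)$ be the density of $y_B$ given $u$. Fix $y\in\Y_S$, and let $u^*$ maximize $\varphi_S(y|u)$ over $K$. Since $K$ is convex, the first-order condition gives, for $u\in K$,
\[
\varphi_S(y|u)\le\varphi_S(y|u^*)\exp\Bigl(-\frac1{2\varepsilon^2}\sum_{E\in S}|(u-u^*)_E|^2\Bigr).
\]
The quadratic form in the exponent has rank $r(S)$. Hence
\[
\int_K\varphi_S(y|u)\,du\le C\varepsilon^{r(S)}\varphi_S(y|u^*).
\]
Next, for a block $B$, consider the vectors $w$ with $|w|\le c_0$ whose projection on $V_B$ has norm at most $\varepsilon$. They form a symmetric set of volume at least $c\varepsilon^{r(B)}$. For each of them,
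\[
\varphi_B(y|u^*+w)\,\varphi_B(y|u^*-w)\ge e^{-m}\varphi_B(y|u^*)^2.
\]
By the inequality of arithmetic and geometric means, the density of $\mu_B$ at $y_B$ is at least $c\varepsilon^{r(B)}\varphi_B(y|u^*)$. Multiply over the blocks of any $P\vdash S$, and use $M_S\ge n^{|P|}\rho^{|S|}\mu_P$. This gives
\[
|d\Lambda_S^g/dM_S|\le C\|g\|_\infty\,n^{1-|P|}\varepsilon^{-\nu(P)}.
\]
The total variation of $\Lambda_S^g$ is at most $n\rho^{|S|}\|g\|_1$. Multiply the two bounds and minimize over $P$.
\end{proof}

The next lemma constructs a function whose sum over all tuples retains the genuine ones and cancels the others on average. Write $\hat f(\omega)=\int e^{i\langle\omega,u\rangle}f(u)\,du$.

\begin{lemma}\label{lem:kernel}
Let $S$ be spanning with $N_S>1$. There is a constant $c_1>0$ such that for each $\omega\in V$ with $|\omega|\le c_1/\varepsilon$ there is a bounded $h_\omega:\Y_S\to\mathbb C$, not depending on $f$, with the following properties.
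\begin{enumerate}
\item $\mu_Sh_\omega=\hat f(\omega)$.
\item If $f$ is bounded with bounded support, then $\int|h_\omega|^2dM_S\le C(n\rho^{|S|})^2/N_S$.
\item If $f\in\mathcal F$, then $\|\mu_Bh_\omega\|_\infty\le C\varepsilon^s$ for every proper nonempty $B\subset S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $N_S>1$, every two-block partition has $\nu>0$. That is, $V_B\cap V_{S\setminus B}\ne\{0\}$ for every proper nonempty $B$. So none of the linear maps $\xi\mapsto\xi(B)$ vanishes identically on $\Xi$. A finite union of proper subspaces does not cover $\Xi$. After scaling, we can therefore choose a smooth, compactly supported probability density $\chi$ on $\Xi$ such that $|\xi(B)|\ge2$ on its support for all these $B$. (If $|S|=1$, then $\Xi=\{0\}$ and $\chi$ is the unit mass.)

Let $H:V\to\Xi^\perp$ be the linear map with $(H\omega)(S)=\omega$. Choose $c_1$ so that $|(H\omega)(B)|\le1/\varepsilon$ for all $B$ whenever $|\omega|\le c_1/\varepsilon$. Define
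\[
h_\omega(y)=\int_\Xi\exp\Bigl(i\langle\zeta,y\rangle+\frac{\varepsilon^2|\zeta|^2}2\Bigr)\chi(\xi)\,d\xi,\qquad\text{where }\zeta=\frac\xi\varepsilon+H\omega.
\]
Integrating over $y_B$ against $\mu_B$ replaces the factor $\prod_{E\in B}e^{i\langle\zeta_E,y_E\rangle}$ by
\[
\hat f(\zeta(B))\prod_{E\in B}e^{-\varepsilon^2|\zeta_E|^2/2}.
\]
For $B=S$ we have $\zeta(S)=\omega$, which gives (1). For proper $B$ we have $|\zeta(B)|\ge1/\varepsilon$. Also $\varepsilon|\zeta|\le C$, and $|\hat f(z)|\le C|z|^{-s}$ for $f\in\mathcal F$. This gives (3).

Finally, $\xi$ is orthogonal to $H\omega$. So $|h_\omega(y)|$ is at most a constant times the modulus of the Fourier transform of $\chi(\xi)e^{|\xi|^2/2}$ at $\Pi y/\varepsilon$. This transform decays faster than any power. Lemma~\ref{lem:volume}(1) then gives $\int|h_\omega|^2dM_S\le C\rho^{|S|}\max_Pn^{|P|}\varepsilon^{\nu(P)}$, which is (2).
\end{proof}

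\begin{lemma}\label{lem:graph}
If $S$ is spanning, the largest number of blocks in a partition of $S$ with $\nu=0$ is $k(S)$. Moreover, $k(S)\ge k(\Sigma)$.
\end{lemma}

\begin{proof}
The condition $\nu(P)=0$ says that the sum of the spaces $V_B$ is direct. Let $X_1,\dots,X_k$ be the vertex sets of the nonseparable components of the graph of $S$. Each event of $S$ lies in exactly one of them, and $\sum_i(|X_i|-1)=d$. Hence $V=\bigoplus_iV_{X_i}$, and grouping events by component gives $\nu=0$.

A partition with more blocks separates two events of one component. Label each edge $\{x,z\}$ of that component by the blocks that have an event containing it. Then $\mathbf 1_x-\mathbf 1_z\in V_B$ for each label $B$. If an edge has two labels, the sum is not direct. Otherwise two edges have different labels. By Whitney's theorem they lie on a common cycle \cite[Theorem 5.2]{bm}. The edge vectors along this cycle sum to zero, while those carrying any one label do not. Again the sum is not direct.

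For the last claim, group the events of $\Sigma$ by the components of its own graph. A spanning $S$ meets every group, so it inherits a partition into $k(\Sigma)$ blocks with $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]\

\emph{Step 1: Identification.} Let $f\ne f'$ belong to $\mathcal C$. Their Fourier transforms are analytic, so they differ at some fixed $\omega$ with $|\omega|\le c_1$. Suppose $N>1$, and let $S$ attain $N$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:kernel},
\[
I\ge\frac{|\delta_Sh_\omega|^2}{\int|h_\omega|^2d\bar M_S}\ge cN\,|\hat f'(\omega)-\hat f(\omega)|^2.
\]
If $N\to\infty$, Theorem~\ref{thm:main} gives $\A(f,f')\to0$.

\emph{Step 2: Non-identification.} For each nonspanning $S$, including $S=\varnothing$, choose a nonzero $v_S\in V$ orthogonal to $V_S$. Apply all the directional derivatives $\partial_{v_S}$ to a nonzero smooth function supported in the unit ball. Call the result $g$. It is nonzero, as its Fourier transform shows. It integrates to zero along every line parallel to any $v_S$. Hence $\int g=0$, and $\Lambda_S^g=0$ for every nonspanning $S$. The same holds for all translates and dilates of $g$.

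Any $f\in\mathcal C$ is bounded away from zero on some ball. Obtain $f'\in\mathcal C$ by adding a small multiple of a copy of $g$ supported in a smaller concentric ball. Only spanning subfamilies contribute to $I$. Lemma~\ref{lem:volume}(2), applied to the population $(f+f')/2$, gives $I\le CN$. By Theorem~\ref{thm:main}, $\A(f,f')\ge e^{-CN}$. This completes part 1.

\emph{Step 3: The lower bound on the risk.} Let $w=\frac18\min\{1,N^{-1/(2s+d)}\}$. Place $J\ge cw^{-d}$ functions $g_j(u)=c_2w^sg((u-u_j)/w)$ with disjoint supports in the ball of radius $1/4$. If $c_2$ is small, the densities $f_0+\sum_j\tau_jg_j$ with $\tau\in\{0,1\}^J$ all belong to $\mathcal F$. They are uniformly bounded away from zero on the ball of radius $1/2$.

For two of them that differ in a single $\tau_j$, Lemma~\ref{lem:volume}(2) gives $I\le CNw^{2s+d}\le C$. By Theorem~\ref{thm:main}, their affinity is at least a constant $a>0$. Assouad's lemma \cite[Chapter 2]{tsybakov} then bounds the minimax risk below by $ca^2\sum_j\|g_j\|_2^2\ge cw^{2s}$.

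\emph{Step 4: The upper bound on the risk.} If $N\le1$, use the estimator $0$. Otherwise let $S$ attain $N$, and estimate $\hat f(\omega)$ by $D_S(h_\omega)/(n\rho^{|S|})$. Expand $D_S(h_\omega)$ by Lemma~\ref{lem:tuples}, and use Lemma~\ref{lem:kernel} and $n^m\varepsilon^s\le1$.
\begin{itemize}
\item The term $U=\varnothing$ is $n\rho^{|S|}\hat f(\omega)$ plus the contribution of partitions with several blocks. That contribution is at most $C\rho^{|S|}n^m\varepsilon^s\le C\rho^{|S|}$.
\item A term with $\varnothing\ne U\ne S$ has second moment at most $C(n\rho)^{|U|}\bigl((n\rho)^{|S\setminus U|}\varepsilon^s\bigr)^2\le C\rho^{|S|}$.
\item The term $U=S$ has second moment at most $C(n\rho^{|S|})^2/N$.
\end{itemize}
Since $N\le n\rho^{|S|}$, the last bound dominates. So $\hat f(\omega)$ is estimated with mean squared error at most $C/N$, uniformly over $|\omega|\le c_1/\varepsilon$.

Put $R=c_1N^{1/(2s+d)}$, so that $R\le c_1n^{m/s}\le c_1/\varepsilon$. Let $\tilde f$ be the real part of the inverse Fourier transform of these estimates, restricted to $|\omega|\le R$. By Plancherel's theorem, its risk is at most $C(R^d/N+R^{-2s})\le CN^{-2s/(2s+d)}$. This step does not use $\rho<1$.
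\end{proof}

\section{(Non-)Identification of individuals}

The estimator of Theorem~\ref{thm:rate} never decides which answers belong together. We now show that it can succeed when no procedure could make those decisions. Throughout this section, $X\notin\Sigma$, the rate $\rho<1$ is fixed, and $\varepsilon=n^{-\alpha}$ with $\alpha>0$ and $n\to\infty$.

Let $T\subseteq\Sigma$ with $|T|\ge2$. A \emph{linking rule} selects a set of $T$-tuples, at most $n$ on average. It may use all the lists and may depend on the true density. We say that $T$ is \emph{linkable} if some rule selects on average at least $cn$ genuine tuples and $o(n)$ others. It is \emph{unlinkable} if every rule selects on average $o(n)$ genuine tuples. Reassembling respondents' priors from their answers means linking a spanning $T$.

For $|S|\ge2$ and $j\in\{1,2\}$, define
\[
a_j(S)=\max_{P\vdash S,\ |P|\ge2}\frac{|P|-j}{\nu(P)},
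\]
where any ratio with $\nu(P)=0$ is read as $\infty$. Put
\[
\pop=\min_{S\text{ spanning}}a_2(S),\qquad\alpha_T=\min_{S\supseteq T}a_1(S),\qquad\ind=\min_{T\text{ spanning}}\alpha_T.
\]

\begin{theorem}\label{thm:window}
Let $f\in\mathcal C$.
\begin{enumerate}
\item $f$ is identified if and only if $\alpha>\pop$.
\item $T$ is linkable if $\alpha>\alpha_T$, and unlinkable if $\alpha<\alpha_T$.
\item If the graph of $\Sigma$ is separable, then $\pop=\ind=\infty$. If it is nonseparable, then $\pop<\ind<\infty$.
\end{enumerate}
In particular, for $\pop<\alpha<\ind$, every population in $\mathcal C$ is identified and every spanning subfamily is unlinkable.
\end{theorem}

The threshold in part 2 is the counterpart, in this model, of the matching threshold of Wang and Hu \cite{wh}. We derive it from Lemma~\ref{lem:split} by way of the following bound.

\begin{lemma}\label{lem:link}
A rule that selects $z$ tuples on average selects on average at most $C\sqrt z\sum_{S\supseteq T}\|\Lambda_S\|_{M_S}$ genuine tuples.
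\end{lemma}

\begin{proof}
By conditioning and monotone convergence, we may assume that the rule is deterministic and selects a bounded number of tuples. Attach an independent fair sign to each answer, and hide the signs from the rule. This is again a survey. Its measures $\Lambda_S$ and $M_S$ are the old ones times the uniform law on signs.

The sign of a tuple is the product of the signs of its answers. Let $\phi$ be the sum of the signs of the selected tuples, and put $\phi=0$ on the null event that two answers in a list coincide. Signs of distinct tuples are orthogonal, so $\Var\phi=z$.

For a record $y$, let $w(y)$ be the sign of $y_T$ if $y$ answers all of $T$, and $0$ otherwise. Let $\sigma=w\lambda$, which has total mass zero. By orthogonality and the Mecke formula, the expected number of genuine selected tuples is
\[
\EE\Bigl[\phi\sum_{y\in\eta}w(y)\Bigr]=\int\EE\nabla_y\phi(D_\lambda)\,d\sigma.
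\]
If $S\not\supseteq T$, one sign is integrated out and $\sigma_S^\uparrow=0$. If $S\supseteq T$, then $|\sigma_S^\uparrow|=\Lambda_S$. Now apply Lemma~\ref{lem:split} with $G=\R$ and $\kappa=\lambda$, and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
(1) We have $N_S\to\infty$ exactly when $2-|P|+\alpha\nu(P)>0$ for all $P\vdash S$, that is, when $\alpha>a_2(S)$. Apply Theorem~\ref{thm:rate}(1).

(2) Suppose that $\alpha>a_1(S)$ for some $S\supseteq T$. Select the $T$-part of every $S$-tuple with $|\Pi y|\le\varepsilon$. A genuine $S$-tuple has $\Pi y=\varepsilon\Pi Z$, so it passes with a fixed positive probability. By Lemma~\ref{lem:volume}(1), the expected number of other tuples that pass is at most $C\sum_{|P|\ge2}n^{|P|}\varepsilon^{\nu(P)}=o(n)$. Hence $T$ is linkable.

Suppose instead that $\alpha<\alpha_T$. Then $N_S=o(n)$ for every $S\supseteq T$. Fix $\theta>0$. Finitely many closed balls inside the open set $\{f>0\}$ cover all but $\theta$ of the mass of $f$. So we can write $f=f_*+\sum_jf_j$, with all terms nonnegative, each $f_j$ supported in one ball, and $\int f_*\le\theta$. Lemma~\ref{lem:volume}(2) gives $\|\Lambda_S^{f_j}\|_{M_S}=o(\sqrt n)$. Since $0\le\Lambda_S^{f_*}\le M_S$, we also have $\|\Lambda_S^{f_*}\|^2_{M_S}\le\theta n$. As $\theta$ is arbitrary, $\|\Lambda_S\|_{M_S}=o(\sqrt n)$. By Lemma~\ref{lem:link}, $T$ is unlinkable.

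(3) Note that $\ind$ is the minimum of $a_1(S)$ over spanning $S$. By Lemma~\ref{lem:graph}, $a_j(S)$ is finite for such an $S$ exactly when $k(S)=1$, and this occurs for some $S$ exactly when $k(\Sigma)=1$. In that case let $S$ attain $\ind$. Then $\pop\le a_2(S)<a_1(S)=\ind$.
\end{proof}

For binary questions the thresholds yield a design rule. Call a spanning family of $m>d$ binary events \emph{balanced} if
\[
(m-1)\bigl(|B|-r(B)\bigr)\le(m-d)\bigl(|B|-1\bigr)\qquad\text{for all nonempty }B\subseteq\Sigma.
\]
This says that no subfamily holds more than its share of the cycles.

\begin{corollary}\label{cor:design}
Every spanning family of $m>d$ binary events has $\pop\ge(m-2)/(m-d)$. If the family is balanced, then
\[
\pop=\frac{m-2}{m-d},\qquad\alpha_T=\frac{m-1}{m-d}\quad\text{for every }T\text{ with }|T|\ge2.
\]
Between these values the population is identified and no two lists can be linked. Cycles and complete graphs are balanced.
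\end{corollary}

\begin{proof}
The partition of $S$ into singletons has $\nu=|S|-r(S)$. For spanning $S$ this gives $a_2(S)\ge(|S|-2)/(|S|-d)$, which is at least $(m-2)/(m-d)$ because $d\ge2$. If $\Sigma$ is balanced, the same partition gives $a_1(S)\ge(m-1)/(m-d)$ for every $S$. In the other direction, balance implies that for $P\vdash\Sigma$,
\[
\nu(P)=m-d-\sum_{B\in P}\bigl(|B|-r(B)\bigr)\ge\frac{m-d}{m-1}\,(|P|-1).
\]
Since $|P|\le m$, this gives $a_j(\Sigma)\le(m-j)/(m-d)$ for $j=1,2$.

In a cycle, every proper $B$ has $|B|=r(B)$. In the complete graph, balance reads $2|B|\le(d+2)r-d$, where $r=r(B)$. This follows from $2|B|\le r(r+1)$ and $(r-1)(r-d)\le0$.
\end{proof}

\begin{example}
The table gives both thresholds for seven designs on four states. Each event is written as a string of states.
\begin{center}
\begin{tabular}{lcc}
\toprule
$\Sigma$&$\pop$&$\ind$\\
\midrule
$12,\ 23,\ 34$&$\infty$&$\infty$\\
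$12,\ 13,\ 24,\ 34$&$2$&$3$\\
$12,\ 13,\ 23,\ 24,\ 34$&$3/2$&$2$\\
$123,\ 24,\ 34$&$1$&$2$\\
$123,\ 234$&$0$&$1$\\
all six pairs&$4/3$&$5/3$\\
all four triples&$0$&$3/5$\\
\bottomrule
\end{tabular}
\end{center}
The third, fourth and fifth designs induce the same graph. Thus the graph decides whether some precision suffices, but not how much is needed. In the last design, $\pop$ is attained by two of the lists, while $\ind$ requires all four.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Our results carry over to stochastic choice. As CMM observe, a prior can be read as a vector of Luce weights \cite{luce} and an event as a menu. Theorem~\ref{thm:rate} then gives the rate at which the mixing density of a mixed logit model \cite{mt} can be learned from anonymous, noisy choice probabilities. Theorem~\ref{thm:main} uses no property of Bayesian updating. It applies to any collection of unlinked files, including comparisons between Bayesian and non-Bayesian populations.

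In statistics, two unlinked lists from the same individuals are called a broken sample \cite{dg}. Bai and Hsing \cite{bh} and Jiao, Wu and Xu \cite{jwx} determine when a fixed joint law can be distinguished from independence. For laws that vary with $n$, the latter paper gives separate necessary and sufficient conditions. It also finds the discontinuity between full and partial overlap seen in Example~\ref{ex:census}. Gong, Wu and Xu \cite{gwx} study the detection of hidden linear dependence. Theorem~\ref{thm:main} is restricted to partial overlap, but it allows any number of lists and any two laws, and it holds at every $n$. Dependence under both laws is essential here, because Bayes' rule ties the lists together under every population.

A second literature asks when records can be matched. Following Wee, Yang, Fan and Mao \cite{wyfm}, Wang and Hu \cite{wh} show that the matching of several lists with a known law is governed by the shared information of Chan et al.\ \cite{chan}. This is a minimum over partitions of a divergence divided by $|P|-1$, and the form of $\alpha_T$ is due to them. What is new here is the threshold with $|P|-2$ for an unknown population, together with the minimax rate. Johndrow, Lum and Dunson \cite{jld} observed in simulations that the size of a population can be estimated well when record linkage is poor.

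Several of our tools have antecedents. The interpolation in Part 1 of the proof of Theorem~\ref{thm:main} follows the semigroup method for entropy and logarithmic Harnack inequalities \cite{bgl}. The statistic in Part 2 is a Wick polynomial, and \eqref{eq:aff} is due to Nishiyama \cite{nishiyama}. Bounding a statistic through an orthogonal expansion in hidden variables resembles the approach of Sohn and Wein \cite{sw} to low-degree polynomials. The part played by partial respondents resembles the privacy blanket of Balle, Bell, Gasc\'on and Nissim \cite{bbgn}. The function $g$ in the proof of Theorem~\ref{thm:rate} is a standard device in tomography and a smooth analogue of the parity construction of CMM.

Finally, two questions are left open. Our impossibility results require that some answers be missing. Theorem~\ref{thm:main} is false without this assumption, but we do not know whether a complete census can improve on the rate in Theorem~\ref{thm:rate}. We also do not know the minimax rate for rough densities, when the condition $\varepsilon\le n^{-m/s}$ fails.

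\end{document}
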